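# Nonparametric Sequential Prediction with Learned Kernels: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uziel (2020) gave two guarantees for the algorithm ONLK: it has $O(\sqrt T)$ regret against its best kernel, and it attains the optimal long-run loss on algebraically mixing processes. We give a self-contained proof of both. Mixing is used only to bound the error of one histogram, and kernel averages are then treated as Riemann sums over that histogram. The proof needs no uniform convergence theorem for kernel estimators, no convergence of conditional laws or minimizers, and no generalized ergodic theorem. Convexity of the loss suffices in place of strong convexity.

## 1 Introduction

A learner who predicts a stationary and ergodic process cannot, in the long run, beat one who knows the conditional law of each observation given the infinite past (Algoet, 1994). The usual way to match this benchmark is to aggregate local averaging experts over all window lengths and a sequence of fixed radii (Györfi *et al.*, 2006; Biau *et al.*, 2010). Gaillard and Baudin (2014) found a simpler route through deterministic regret bounds for a regression tree, but report that they could not obtain such bounds for kernel regression.

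Neither analysis covers Online Nonparametric Learning with Kernels (ONLK), whose experts have shrinking bandwidths and learned metrics. The only proof of its guarantee that we know of is the original one (Uziel, 2020, Theorem 1). After quoting a regret bound and Algoet's lower bound, that proof has four stages:

1. Theorem 2 of Hansen (2008) is invoked for weak convergence of the estimated conditional laws.
2. Strong convexity and a lemma of Algoet (1994) give convergence of the minimizers.
3. The generalized ergodic theorem of Breiman (1957) gives convergence of the average loss.
4. A supermartingale of optimal values handles the passage to infinite memory.

Most of the difficulty lies in the first citation, which also leaves some work undone. It gives convergence in probability, whereas the third stage needs almost sure convergence. It also requires a fixed Lipschitz kernel and a mixing exponent that grows with the window length.

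Our proof rests on the observation that neither the estimates nor the predictions need to converge. It suffices that finitely many scalar kernel averages be accurate *on average over time*. For this, a first-moment bound with any polynomial rate is enough, and we prove one directly. The only results we quote are Birkhoff's ergodic theorem, Lévy's upward theorem, the strong law for bounded martingale differences, Lebesgue's differentiation theorem and Kronecker's lemma.

The individual devices are known. Lemma 1 is the standard analysis of exponential weights (Kalnishkan and Vyugin, 2005; Cesa-Bianchi and Lugosi, 2006), and identity (9) follows Algoet (1994). Splitting a mixing sum into interlaced martingales appears, for example, in Agarwal and Duchi (2013). Approximating kernels by step functions is classical (Devroye and Wagner, 1980; see also Wu and Wu, 2020), as is handling data-driven bandwidths by bandwidth-uniform bounds (Einmahl and Mason, 2005). Applying Birkhoff's theorem to a decreasing envelope is the idea behind Breiman's theorem. Our contribution is the shorter route that combines them.

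Section 2 sets out the problem and the hypotheses. Section 3 recalls ONLK and proves the theorem. Section 4 treats kernels without any regularity and windows of arbitrary shape.

## 2 Problem formulation

Let $\mathcal X=[-D,D]^d$, and let $\mathcal Y$ be a compact convex subset of a Euclidean space. In round $t$ the learner chooses $y_t\in\mathcal Y$ as a measurable function of $X_1^{t-1}$ and then pays $l(y_t,X_t)$. The loss is continuous and is convex in its first argument. After rescaling, $0\le l\le1$. Any internal randomness of the learner is independent of the data, and we condition on it.

The process $(X_t)_{t\in\mathbb Z}$ is stationary and ergodic. Put $\mathcal F_t=\sigma(X_s:s\le t)$. Using one fixed regular conditional distribution for all $t$, define

$$R_t(y)=\mathbb E[l(y,X_t)\mid\mathcal F_{t-1}],\qquad \mathcal V^*=\mathbb E\min_{y\in\mathcal Y}R_0(y).$$

(The "max" in the original definition of the optimal loss $\mathcal V^*$ is a misprint for "min".)

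**Definition 1 (Algebraic mixing).** *The process is $\alpha$-mixing with exponent $r>0$ if*

$$\alpha_n=\sup\{|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|:A\in\mathcal F_0,\ A'\in\sigma(X_n^\infty)\}=O(n^{-r}).$$

As in Uziel (2020), we assume that this holds for some $r>0$ and that the finite-dimensional distributions have bounded densities.

### 2.1 Kernel experts

Fix a window length $k$, and put $p=kd$ and $Z_t=X_{t-k}^{t-1}\in\mathbb R^p$. Let $\rho\le B$ be the density of $Z_0$. All constants, including the choice of $r$, may depend on $k$.

In round $t$, a kernel expert assigns weights $\omega_{t,i}\ge0$ to the $n_t$ past pairs $(Z_i,X_i)$, $t-n_t\le i<t$. For Borel $f:\mathcal X\to[0,1]$, let

$$F_t(f)=\frac{\sum_i\omega_{t,i}f(X_i)}{\sum_i\omega_{t,i}},\qquad 0/0=0 .$$

The expert predicts a minimizer of $\hat R_t(y)=F_t(l(y,\cdot))$.

The doubling trick cuts time into blocks of lengths $2,4,8,\dots$. The experts may either keep all their data or discard them at the start of each block. In both cases $n_t$ is deterministic, and only $O(\sqrt T)$ rounds $t\le T$ have $n_t<\sqrt t$. We call the other rounds *regular*.

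Uziel (2020, footnote 3) states the hypothesis on the kernels by reference to Hansen (2008, Theorem 2). We use the following explicit condition, in which $\operatorname{osc}$ means supremum minus infimum.

**Definition 2 (Admissible expert).** *An expert is admissible if its weights are proportional to $\kappa(H_t^{-1}(Z_i-Z_t))$, where:*

*(a) $\kappa$ is a bounded Borel probability density on $\mathbb R^p$, and*

$$\Omega(\eta)=\int\operatorname*{osc}_{|u'-u|<\eta}\kappa(u')\,du\longrightarrow0\qquad(\eta\to0);$$

*(b) the $H_t$ are invertible matrices, which may depend on the data, and there is $0<a<r/(r+2)$ such that almost surely, along the regular rounds,*

$$\|H_t\|\to0,\qquad \|H_t^{-1}\|^p=O(n_t^{a}),\qquad \|H_t\|\,\|H_t^{-1}\|=O(1).$$

By dominated convergence, (a) holds for every bounded, compactly supported, almost everywhere continuous density. It also holds for the Gaussian.

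**Fixed kernels.** Hansen's theorem assumes $r>p+1$ and a deterministic bandwidth $h_n\to0$ with $\ln n/(n^{\vartheta}h_n^p)\to0$. Its exponent satisfies

$$0<\vartheta\le\frac{r-1-p}{r+3-p}\le1-\frac4{r+2}<\frac r{r+2}.$$

Hence every bandwidth allowed in the original theorem satisfies (b), with $H_t=h_{n_t}I$. Hansen also assumes that the densities of $(Z_0,Z_j)$ are uniformly bounded for large $j$. Under that assumption, Section 4.1 obtains the original conclusion without the condition on $\Omega$.

**Learned kernels.** ONLK uses the weights $D_{M_t}\mathbf 1\{D_{M_t}<\theta_t\}$, where $D_{M_t}=|M_t^{1/2}(Z_i-Z_t)|$ and $M_t$ is learned. Here $\kappa(u)\propto|u|\mathbf 1\{|u|<1\}$, which satisfies (a), and $H_t=\theta_tM_t^{-1/2}$. The squared distance is handled in the same way. The original proof treats the matrix as fixed, while (b) lets it change in every round. Some nondegeneracy is necessary: positive semidefiniteness alone allows $M_t=0$, and then all weights vanish. Like the original bandwidth condition, (b) is a hypothesis, and we do not claim that the training rule enforces it.

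The learner has two goals.

**Short-term goal:** sublinear regret against the best kernel expert.

**Long-term goal:** $\liminf_T\frac1T\sum_{t\le T}l(y_t,X_t)=\mathcal V^*$ almost surely.

## 3 The ONLK algorithm

For each window length $k\le\hat d$, ONLK maintains $J$ kernel experts, with predictions $y_t^{k,j}$. It combines predictions by the Weak Aggregating Algorithm (WAA). Given predictions $u_t^1,\dots,u_t^N$ with past cumulative losses $L_{t-1}^j$, the WAA plays

$$u_t=\sum_jq_t^ju_t^j,\qquad q_t^j=\frac{\exp(-\tau_tL_{t-1}^j)}{\sum_i\exp(-\tau_tL_{t-1}^i)} .$$

The rate is $\tau_t=t^{-1/2}$ or, with shifted indices, $\tau_t=\max(1,t-1)^{-1/2}$. We cover both.

**Inner aggregation.** For each $k$, one copy of the WAA combines $y_t^{k,1},\dots,y_t^{k,J}$ into $y_t^k$.

**Outer aggregation.** Another copy combines $y_t^1,\dots,y_t^{\hat d}$ into the output $y_t$.

**Doubling.** On the block of length $2^s$, the aggregation is restarted with $\hat d=2^s$.

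The networks that learn the matrices enter the analysis only through Definition 2.

### 3.1 Theoretical guarantee

**Theorem 1 (ONLK).** *For fixed $\hat d$, arbitrary kernels and every sequence of observations,*

$$\sum_{t=1}^Tl(y_t,X_t)-\min_{k,j}\sum_{t=1}^Tl(y_t^{k,j},X_t)\le\big(2+\ln(J\hat d)\big)\sqrt T.\tag{1}$$

*Suppose the doubling trick is used and that, for infinitely many $k$, at least one expert with window $k$ is admissible. Then*

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^Tl(y_t,X_t)=\mathcal V^*\quad\text{a.s.}\tag{2}$$

We need three lemmas, on aggregation, histograms and kernel averages.

**Lemma 1 (Aggregation).** *The WAA satisfies $\sum_{t\le T}l(u_t,X_t)\le\min_jL_T^j+(1+\ln N)\sqrt T$.*

*Proof.* Let $\Phi_t(\tau)=-\tau^{-1}\ln\big(N^{-1}\sum_je^{-\tau L_t^j}\big)$. By the power mean inequality, this is nonincreasing in $\tau$. Convexity of $l$, together with $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\ln x\le x-1$, gives

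$$l(u_t,X_t)-\frac{\tau_t}2\le-\frac1{\tau_t}\ln\sum_jq_t^je^{-\tau_tl(u_t^j,X_t)}=\Phi_t(\tau_t)-\Phi_{t-1}(\tau_t)\le\Phi_t(\tau_t)-\Phi_{t-1}(\tau_{t-1}),$$

where $\Phi_0\equiv0$. Sum over $t$, and use $\sum_{t\le T}\tau_t\le2\sqrt T$ and $\Phi_T(\tau_T)\le\min_jL_T^j+\sqrt T\ln N$. □

For the next two lemmas, fix $k$ and a Borel function $f:\mathcal X\to[0,1]$. Put $\mu(z)=\mathbb E[f(X_0)\mid Z_0=z]$. The measure $\nu(A)=\mathbb E[f(X_0)\mathbf 1_A(Z_0)]$ has density $\varphi=\rho\mu$, with $0\le\varphi\le B$.

**Lemma 2 (Histogram).** *Let $b>0$ be such that $\gamma=r/(r+2)-b>0$. Tile $\mathbb R^p$ by a grid of half-open cubes $Q$ of volume $v=n^{-b}$. With $i$ ranging over $n$ consecutive integers, put*

$$\hat\nu=\frac1n\sum_if(X_i)\,\delta_{Z_i},\qquad\Delta=\max_Q\frac{|\hat\nu(Q)-\nu(Q)|}{v}.$$

*Then $\mathbb E\Delta=O(n^{-\gamma/3})$.*

*Proof.* Only the $m=O(1/v)$ cubes that meet $\mathcal X^k$ matter. Set $g=k+\lceil n^{2/(r+2)}\rceil$ and $\lambda=n^{-\gamma/2}$. For each such cube, let

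$$\xi_i=f(X_i)\mathbf 1_Q(Z_i),\qquad\bar\xi_i=\mathbb E[\xi_i\mid\mathcal F_{i-g}].$$

We first compare $\bar\xi_i$ with its mean $\nu(Q)$. The event $A=\{\bar\xi_i>\nu(Q)\}$ lies in $\mathcal F_{i-g}$, and $\xi_i$ depends only on $X_{i-k}^i$. Therefore

$$\mathbb E|\bar\xi_i-\nu(Q)|=2\operatorname{Cov}(\mathbf 1_A,\xi_i)=2\int_0^1\operatorname{Cov}(\mathbf 1_A,\mathbf 1\{\xi_i>x\})\,dx\le2\alpha_{g-k}.$$

Thus $S=\frac1n\sum_Q\sum_i|\bar\xi_i-\nu(Q)|$ has mean at most $2m\alpha_{g-k}$.

Next we compare $\xi_i$ with $\bar\xi_i$. For $\sigma=\pm1$ we have $e^{\sigma\lambda\xi_i}\le1+(\sigma\lambda+\lambda^2)\xi_i$, so

$$\mathbb E\big[\exp\big(\sigma\lambda(\xi_i-\bar\xi_i)-\lambda^2\bar\xi_i\big)\,\big|\,\mathcal F_{i-g}\big]\le1 .$$

Let $U$ be the sum of these exponents over the indices $i$ in one residue class modulo $g$. Successive conditioning gives $\mathbb Ee^U\le1$. Let $U^*$ be the maximum of $U$ over the $2mg$ choices of sign, cube and class. By Jensen's inequality, $\mathbb EU^*\le\ln(2mg)$. Adding the $g$ classes gives, for every cube,

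$$\Big|\sum_i(\xi_i-\bar\xi_i)\Big|\le\lambda\sum_i\bar\xi_i+\frac{gU^*}\lambda .$$

Hence $|\hat\nu(Q)-\nu(Q)|\le\lambda\nu(Q)+2S+gU^*/(\lambda n)$. Since $\nu(Q)\le Bv$,

$$\mathbb E\Delta\le B\lambda+\frac{4m\alpha_{g-k}}v+\frac{g\ln(2mg)}{\lambda nv}=O\big(n^{-\gamma/2}+n^{-2\gamma}+n^{-\gamma/2}\ln(2n)\big).\qquad\square$$

For a real sequence $(x_t)$, write

$$\langle x_t\rangle=\limsup_{T\to\infty}\frac1T\sum_{t\le T,\ t\text{ regular}}|x_t| .$$

This satisfies the triangle inequality. For bounded sequences, the restriction to regular rounds has no effect.

**Lemma 3 (Kernel averages).** *For an admissible expert, $\langle F_t(f)-\mu(Z_t)\rangle=0$ almost surely.*

*Proof.* Choose $b$ with $a<b<r/(r+2)$. Let $\hat\nu_t$ and $\Delta_t$ be the objects of Lemma 2 for the sample used in round $t$. Summing over regular rounds,

$$\mathbb E\sum_t\frac{\Delta_t}t=\sum_tO(t^{-1-\gamma/6})<\infty .$$

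By Kronecker's lemma, $\langle\Delta_t\rangle=0$ almost surely. Define

$$w_t(z)=\frac{\kappa(H_t^{-1}(z-Z_t))}{|\det H_t|},\qquad W_t(f)=\int w_t\,d\hat\nu_t .$$

*Sampling error.* On each cube, $w_t$ equals $\inf_Qw_t$ plus a remainder between $0$ and $\operatorname{osc}_Qw_t$. Both $\hat\nu_t(Q)$ and $\nu(Q)$ are at most $(B+\Delta_t)v$. Hence

$$\Big|W_t(f)-\int w_t\,d\nu\Big|\le\sum_Qv\Big(\Delta_t\inf_Qw_t+(B+\Delta_t)\operatorname*{osc}_Qw_t\Big)\le\Delta_t+(B+\Delta_t)\,\Omega(\eta_t).\tag{3}$$

Here $\eta_t=\sqrt p\,n_t^{-b/p}\|H_t^{-1}\|$ exceeds the distance between any two points of $H_t^{-1}Q$, and $\eta_t\to0$ because $b>a$. Inequality (3) holds pathwise, so it does not matter how $H_t$ and $Z_t$ depend on the sample. It follows that

$$\Big\langle W_t(f)-\int w_t\,d\nu\Big\rangle=0\quad\text{a.s.}\tag{4}$$

*Bias.* We have $\int w_t\,d\nu=\int\kappa(u)\varphi(Z_t+H_tu)\,du$. For positive integers $s$ and $C$, let

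$$\beta_{s,C}(z)=\sup\Big\{\Big|\int\kappa(u)\varphi(z+Hu)\,du-\varphi(z)\Big|:\|H\|\le1/s,\ \|H\|\|H^{-1}\|\le C\Big\}.$$

This function is at most $B$. It is Borel because each integral is continuous in $z$. Writing $h=\|H\|$, we have $|\det H|\ge(h/C)^p$. So, for every $L>0$, the quantity under the supremum is at most

$$B\int_{|u|>L}\kappa(u)\,du+\|\kappa\|_\infty\Big(\frac Ch\Big)^p\int_{|x|\le Lh}|\varphi(z+x)-\varphi(z)|\,dx .$$

At a Lebesgue point of $\varphi$, the second term tends to $0$ with $h$. Since $L$ is arbitrary, $\beta_{s,C}\to0$ almost everywhere as $s\to\infty$, and thus $\mathbb E\beta_{s,C}(Z_0)\to0$.

Apply Birkhoff's theorem to these countably many functions. By (b), on almost every path there is a $C$ such that

$$\Big\langle\int w_t\,d\nu-\varphi(Z_t)\Big\rangle\le\langle\beta_{s,C}(Z_t)\rangle=\mathbb E\beta_{s,C}(Z_0)\quad\text{for all }s.\tag{5}$$

Combining (4) and (5), for $f$ and for the constant function $1$, gives

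$$\langle W_t(f)-\varphi(Z_t)\rangle=\langle W_t(1)-\rho(Z_t)\rangle=0\quad\text{a.s.}\tag{6}$$

*The ratio.* Since $W_t(f)=F_t(f)W_t(1)$ and $0\le F_t(f)\le1$,

$$\rho(Z_t)\,|F_t(f)-\mu(Z_t)|\le|W_t(f)-\varphi(Z_t)|+|W_t(1)-\rho(Z_t)|.\tag{7}$$

Use (7) in the rounds where $\rho(Z_t)>1/s$, and the bound $|F_t(f)-\mu(Z_t)|\le1$ in the others. By (6) and Birkhoff's theorem, $\langle F_t(f)-\mu(Z_t)\rangle\le\mathbb P(\rho(Z_0)\le1/s)$. This tends to $0$ as $s\to\infty$. □

*Proof of Theorem 1.*

**First step: the short-term goal.** Apply Lemma 1 to the outer copy of the WAA and to the $k$-th inner copy, and add the two bounds. This gives (1).

With doubling, fix $(k,j)$ and let that expert predict arbitrarily until it joins the pool, which takes fewer than $2k$ rounds. Summing (1) over the later blocks gives

$$\sum_{t=1}^Tl(y_t,X_t)\le\sum_{t=1}^Tl(y_t^{k,j},X_t)+2k+O(\sqrt T\ln T).\tag{8}$$

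**Second step: the long-term goal.** Let $e_t(y)=R_t(y)-\min R_t\in[0,1]$. For any strategy $(u_t)$, the variables $l(u_t,X_t)-R_t(u_t)$ are bounded martingale differences, so their averages tend to $0$ almost surely. By Birkhoff's theorem, the averages of $\min R_t$ tend to $\mathcal V^*$. Thus

$$\frac1T\sum_{t=1}^Tl(u_t,X_t)=\mathcal V^*+\frac1T\sum_{t=1}^Te_t(u_t)+o(1)\quad\text{a.s.}\tag{9}$$

It remains to show that $\langle e_t(y_t)\rangle=0$. By (8) and (9), $\langle e_t(y_t)\rangle\le\langle e_t(y_t^{k,j})\rangle$ for every $(k,j)$.

Fix $\varepsilon>0$. By uniform continuity, there is a finite set $G\subset\mathcal Y$ such that every function $l(y,\cdot)$ is uniformly within $\varepsilon$ of some $l(y',\cdot)$ with $y'\in G$. Let $(k,j)$ be admissible. Since $y_t^{k,j}$ minimizes $\hat R_t$,

$$e_t(y_t^{k,j})\le2\sup_y|\hat R_t(y)-R_t(y)|\le4\varepsilon+2\sum_{y\in G}|\hat R_t(y)-R_t(y)|.\tag{10}$$

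Put $R_t^k(y)=\mathbb E[l(y,X_t)\mid X_{t-k}^{t-1}]$. Lemma 3, applied to $f=l(y,\cdot)$, gives $\langle\hat R_t(y)-R_t^k(y)\rangle=0$. Birkhoff's theorem, applied to $|R_t^k(y)-R_t(y)|$, then yields

$$\langle e_t(y_t)\rangle\le4\varepsilon+2\sum_{y\in G}\mathbb E|R_0^k(y)-R_0(y)|\quad\text{a.s.}$$

The set $G$ does not depend on $k$. Let $k\to\infty$ through the window lengths that have an admissible expert. By Lévy's theorem the sum tends to $0$. Letting $\varepsilon\to0$ along a sequence proves (2). □

## 4 Further kernels

### 4.1 Kernels without regularity

Uziel (2020) allows any nonnegative, bounded, integrable kernel and states the long-term goal with a lower limit. Under Hansen's assumption on pairs of contexts, the same argument gives that statement with no condition on $\Omega$. In particular, it covers the nonnegative kernels of unbounded support that Hansen's theorem allows.

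**Proposition 1.** *Suppose that, for infinitely many $k$, some expert has weights as in Definition 2, where $\kappa$ is any bounded Borel probability density and the $H_t$ are deterministic and satisfy (b). For these $k$, suppose also that the densities of $(Z_0,Z_j)$, $j\ge j_0$, are bounded by a constant $B'$. Then ONLK with doubling satisfies*

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tl(y_t,X_t)=\mathcal V^*\quad\text{a.s.}$$

*Proof.* Choose a continuous, compactly supported probability density $\kappa'$ with $\int|\kappa-\kappa'|\le\varepsilon$. Replacing $\kappa$ by $\kappa'$ changes $\int w_t\,d\nu$ by at most $B\varepsilon$. Treating the last $j_0$ sample points separately, we see that it changes $W_t(f)$ in $L^1$ by at most

$$B'(2D)^p\varepsilon+\frac{j_0\|\kappa-\kappa'\|_\infty}{n_t|\det H_t|}=B'(2D)^p\varepsilon+o(1).$$

Take expectations in (3) for $\kappa'$, and then let $\varepsilon\to0$. This shows that $\mathbb E|W_t(f)-\int w_t\,d\nu|\to0$ for $\kappa$, along the regular rounds.

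By stationarity, the expected absolute bias is eventually at most $\mathbb E\beta_{s,C}(Z_0)$, for a fixed $C$ and each $s$. Our estimate of $\beta_{s,C}$ did not use $\Omega$, so the expected bias also tends to $0$. Splitting at $\rho(Z_t)=1/s$ as before, (7) gives $\mathbb E|F_t(f)-\mu(Z_t)|\to0$ along the regular rounds.

Now take expectations in (8) and (10), using $\mathbb El(u_t,X_t)=\mathcal V^*+\mathbb Ee_t(u_t)$. As in the second step, Lévy's theorem gives

$$\limsup_{T\to\infty}\ \mathbb E\,\frac1T\sum_{t=1}^Tl(y_t,X_t)\le\mathcal V^* .$$

By Fatou's lemma, the lower limit of the average loss has mean at most $\mathcal V^*$. By (9), it is almost surely at least $\mathcal V^*$. It therefore equals $\mathcal V^*$ almost surely. □

### 4.2 Windows of arbitrary shape

The bound on $\|H_t\|\|H_t^{-1}\|$ was used only for Lebesgue differentiation. Suppose that the density $q$ of $(Z_0,X_0)$ is almost everywhere continuous. By Fubini's theorem and dominated convergence, $\varphi(z)=\int f(x)q(z,x)\,dx$ is then continuous at almost every $z$. At such a point, the bias tends to $0$ uniformly over all $H$ with $\|H\|\le1/s$. For these processes, Theorem 1 holds without the third condition in (b).

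## 5 Conclusions

The guarantee of ONLK follows from exponential weights, one histogram bound and a finite net of predictions. Because the histogram does not depend on the kernel, the same argument handles fixed and learned metrics. It applies to convex losses and to every positive mixing exponent, and for admissible experts it gives a full limit. We leave open the question of which metric learning rules produce admissible experts without an explicit constraint on their matrices.
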